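# A converse to the Asimov formula: parabolic scans and the Wald approximation in convex Poisson models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic formulae for the profile likelihood ratio rest on the Wald approximation, which also predicts that the likelihood scan of an Asimov data set is a parabola. We prove a converse. Consider a binned or unbinned Poisson model in which the allowed pairs of signal strength and expected spectrum form a convex set of dimension $d$. Suppose that the scans of three specified Asimov data sets stay within $\eta$ of their parabolas out to $R$ standard deviations. Then, at the nominal parameter point, the asymptotic significances up to $Z$ and the Asimov median are correct to within $C(d+\eta+Z^2+\ln R)/R$, provided this quantity is small. Here $C$ is an absolute constant, which we do not evaluate. The nuisance parameters may lie on boundaries, be unidentifiable, or be constrained by very few events. The order $d/R$ cannot be improved. We also show that the Wald approximation holds near the nominal point if and only if all nearby Asimov scans become parabolic. This equivalence is proved for compact convex models of bounded dimension, and for arbitrary compact models with a fixed number of bins and growing counts.

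## 1 Introduction

Significances and limits in particle physics are routinely computed with the formulae of Cowan, Cranmer, Gross and Vitells [1]. These start from the approximation of Wilks and Wald [2] for the profile likelihood ratio,

$$-2\ln\lambda(\mu)\approx(\mu-\hat\mu)^2/\sigma^2, \tag{1}$$

where $\hat\mu$ is Gaussian with standard deviation $\sigma$ about the true strength $\mu'$. Applying Eq. (1) to the Asimov data set, in which every count is replaced by its expectation, gives

$$-2\ln\lambda_{\rm A}(\mu)\approx(\mu-\mu')^2/\sigma^2 . \tag{2}$$

Ref. [1] uses Eq. (2) to estimate $\sigma$, and conjectures that this estimate captures effects that the Fisher information misses.

An analyst needs to know whether Eq. (1) holds for the model at hand. It concerns the whole ensemble of possible data, and is usually checked by simulation. Equation (2), by contrast, can be checked with a few deterministic fits. In this paper we ask whether Eq. (2) implies Eq. (1). There is reason to doubt it, because a scan visits one curve in parameter space, whereas fits to fluctuating data explore every nuisance direction. We show that for convex models three sufficiently wide scans are nevertheless enough.

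Equation (1) is known to fail at parameter boundaries and in other irregular situations [3, 4]. Its accuracy has been studied numerically [5], and higher-order corrections to the Asimov significance are available for counting experiments [6]. The closest theoretical work is that of Murphy and van der Vaart [7], who expand the profile likelihood assuming smooth least favourable submodels, positive efficient information and a no-bias condition. The finite-sample expansions of Ref. [8] assume smoothness and an invertible information matrix. Recent exact bounds concern likelihoods with one fitted parameter [9] or conditional tests for particular counting models [10]. The idea that a convex problem is governed by its hardest one-dimensional subfamily comes from minimax estimation [11]. To our knowledge, the Wald approximation has not previously been deduced from Asimov scans or characterized by them.

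Section 2 defines the models and the scans. The finite-sample bound is proved in Sec. 3 and the equivalence in Sec. 4. Section 5 gives applications, including a search with a nonparametric background, and examples that mark the limits of the results. Section 6 concludes.

## 2 Formalism

### 2.1 Convex models

The data $N$ form a Poisson process on a measure space, with an integrable intensity $\nu\ge0$. We write $\int f\,dN$ for the sum of $f$ over the events, and $\int f$ for the integral against the underlying measure. For a histogram the latter is a sum over bins. Control samples and further channels are treated as additional bins.

A *model* is a set $K$ of pairs $(\mu,\nu)$, and $K_\mu=\{\nu:(\mu,\nu)\in K\}$. The nuisance parameters serve only to label the elements of $K_\mu$. Convex models include all template fits $\nu=\mu s+\sum_j\theta_jb_j$ with convex constraints on $(\mu,\theta)$. As in Ref. [1], negative $\mu$ may be allowed as long as $\nu\ge0$.

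We say that $K$ has *dimension at most* $d$, where $d\ge1$, if there is a convex set $K^\sharp$ of intensities, of affine dimension at most $d$, such that every intensity $\nu$ of the model has a $\nu^\sharp\in K^\sharp$ with

$$\nu^\sharp\ge\nu,\qquad \int(\nu^\sharp-\nu)\le1 . \tag{3}$$

For a template fit, take $\nu^\sharp=\nu$ and let $d$ be the number of parameters. The slack in Eq. (3) will allow infinite-dimensional backgrounds.

### 2.2 Test statistics

The log-likelihood is $\ln L(\nu)=\int\ln\nu\,dN-\int\nu$. Define

$$F(\mu)=\max_{\nu\in K_\mu}\ln L(\nu),\qquad t_\mu=2[F(\hat\mu)-F(\mu)],\qquad Z_\mu={\rm sign}(\hat\mu-\mu)\sqrt{t_\mu}, \tag{4}$$

where $\hat\mu$ maximizes $F$, and $F(\mu)=-\infty$ if $K_\mu$ is empty. We assume that the fits to real and Asimov data exist and are measurable, as is the case for compact finite-dimensional models. If $K$ is convex, $F$ is concave. The discovery and exclusion statistics of Ref. [1] are the squares of the positive and negative parts of $Z_\mu$ at the tested strength.

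### 2.3 Asimov scans

Put $\psi(y)=y-1-\ln y$ and

$$D(\nu'\|\nu)=\int\nu'\psi(\nu/\nu'),\qquad H^2(\nu,\nu')=\int(\sqrt\nu-\sqrt{\nu'})^2 ,$$

where the first integrand is read as $\nu$ wherever $\nu'=0$. Thus $D$ is the Kullback–Leibler divergence between the two Poisson laws, and $H$ is a metric. The function $H^2$ is convex, and $H^2\le D$. Writing $\nu-\nu'=2\sqrt{\nu'}(\sqrt\nu-\sqrt{\nu'})+(\sqrt\nu-\sqrt{\nu'})^2$ shows that, for $|f|\le1$,

$$\Big|\int f(\nu-\nu')\Big|\le2H(\nu,\nu')\Big(\int f^2\nu'\Big)^{1/2}+H^2(\nu,\nu'). \tag{5}$$

The Asimov data set of a model point $(\mu',\nu')$ is obtained by replacing $N$ with $\nu'$. The statistic $t_\mu$ then becomes the *Asimov scan*

$$q_{\rm A}(\mu|\nu')=2\min_{\nu\in K_\mu}D(\nu'\|\nu). \tag{6}$$

Fix a nominal point $(\mu_0,\nu_0)\in K$ and a number $\sigma>0$. From now on we measure $\mu$ from $\mu_0$ in units of $\sigma$, so that $\mu_0=0$ and $\sigma=1$.

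**Three-scan condition.** The model satisfies this condition with range $R\ge1$ and tolerance $\eta\ge0$ if there are $\nu_\pm\in K_{\pm R}$ such that

$$2D(\nu_0\|\nu_\pm)\le R^2+\eta, \tag{7}$$

$$q_{\rm A}(\mu|\nu_\pm)\ge R^2\mp2R\mu-\eta\qquad(|\mu|\le R). \tag{8}$$

To check it, fit the nominal Asimov data with $\mu$ fixed at $\pm R$ and call the fitted spectra $\nu_\pm$. Then use these as two further Asimov data sets. If all three scans are within $\eta$ of the parabolas (2) on $[-R,R]$, Eqs. (7) and (8) hold.

Below, $C$ and $c$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$ and $O(\cdot)$ hide such constants.

## 3 Sampling distributions from three Asimov scans

**Theorem 1.** *Let $K$ be a convex model of dimension at most $d$ that satisfies the three-scan condition. Let the data follow $(\mu',\nu')\in K$, and let $z\ge1$. Put*

$$Q=d+\eta+H^2(\nu',\nu_0)+z^2+\ln R,\qquad\delta=CQ/R .$$

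*If $Q\le cR$, the following statements hold.*

*(a) With probability at least $1-e^{-2Q}$, one has $|Z_\mu-(\hat\mu-\mu)|\le\delta$ for all $|\mu-\mu'|\le z$.*

*(b) For $|\mu-\mu'|\le z$ and $|y|\le z$,*

$$1-\Phi(y+\delta)\le\Pr(Z_\mu\ge\mu'-\mu+y)\le1-\Phi(y-\delta). \tag{9}$$

*(c) For $|\mu-\mu'|\le z$, every median of $Z_\mu$ is within $\delta$ of $\mu'-\mu$, and $\sqrt{q_{\rm A}(\mu|\nu')}$ is within $\delta$ of $|\mu'-\mu|$.*

Here $\Phi$ is the standard Gaussian distribution function. Part (b) bounds the error on the scale of significance, so it controls small tail probabilities under both the null and the alternative. The true nuisance parameters need not equal those used in the scans. The difference enters through $H^2(\nu',\nu_0)$.

The proof first shows that the scans force $\mu$ to be nearly a linear function of $\nu$. It then bounds the slope of $F$ by moving each conditional fit towards $\nu_+$ and towards $\nu_-$.

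### 3.1 What the scans imply about the model

Define

$$\bar\nu=\frac{\nu_++\nu_-}2,\qquad u=\frac{\nu_+-\nu_-}{\nu_++\nu_-},$$

with $u=0$ where $\bar\nu=0$. Then $|u|\le1$, and convexity gives $\bar\nu(1+\mu u/R)\in K_\mu$ for $|\mu|\le R$.

**Lemma 1.** *In a convex model the three-scan condition implies*

$$H^2(\nu_0,\bar\nu)\lesssim\eta,\qquad\Big|\int u^2\bar\nu-R^2\Big|\lesssim\eta, \tag{10}$$

*and, for every $(\mu,\nu)\in K$ with $|\mu|\le R$,*

$$\Big|\int u(\nu-\bar\nu)-R\mu\Big|\lesssim\eta+H^2(\nu,\bar\nu). \tag{11}$$

*Proof.* Let $\nu_g=\sqrt{\nu_+\nu_-}=\bar\nu\sqrt{1-u^2}$. Direct substitution gives

$$D(\nu_0\|\nu_+)+D(\nu_0\|\nu_-)=2D(\nu_0\|\nu_g)+\int\bar\nu f(u),$$

$$D(\nu_+\|\bar\nu)+D(\nu_-\|\bar\nu)=\int\bar\nu\,g(u),$$

where

$$f(u)=2-2\sqrt{1-u^2}=\sum_{j\ge1}\frac{2}{4^j}\binom{2j}{j}\frac{u^{2j}}{2j-1},$$

$$g(u)=(1+u)\ln(1+u)+(1-u)\ln(1-u)=\sum_{j\ge1}\frac1j\,\frac{u^{2j}}{2j-1}.$$

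Since $4^{-j}\binom{2j}j\ge1/(2j)$, each coefficient of $f$ is at least the corresponding coefficient of $g$. Hence

$$f-g\ge u^4/12,\qquad u^2\le g\le f\le u^2+u^4 .$$

(The inequality $g\le f$ is the known comparison between the Jensen–Shannon and Hellinger divergences [12].)

The first sum of divergences is at most $R^2+\eta$ by Eq. (7). Because $\bar\nu\in K_0$, each term of the second sum is at least $(R^2-\eta)/2$ by Eq. (8). Subtracting the sums gives

$$2D(\nu_0\|\nu_g)+\frac1{12}\int u^4\bar\nu\le2\eta .$$

Together with $H^2(\nu_g,\bar\nu)\le\int u^4\bar\nu$ and the bounds on $f$ and $g$, this proves Eq. (10). The second sum is also at most $R^2+\eta$, so $D(\nu_\pm\|\bar\nu)\le(R^2+3\eta)/2$.

For any intensity $\nu_1$ we have the identity

$$D(\nu_\pm\|\nu_1)-D(\nu_\pm\|\bar\nu)=\int(1\pm u)\,\bar\nu\,\psi(\nu_1/\bar\nu)\mp\int u(\nu_1-\bar\nu). \tag{12}$$

Take $\nu_1=(\nu+\bar\nu)/2\in K_{\mu/2}$. By Eq. (8), the left side is at least $\mp R\mu/2-2\eta$. The first integral on the right is $O(H^2(\nu,\bar\nu))$, because $\psi((1+y)/2)\lesssim(\sqrt y-1)^2$ for $y\ge0$. The two choices of sign give Eq. (11). ∎

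### 3.2 Size of the fitted fluctuations

For a fixed weight function $p\ge0$, define

$$\ell_p(\nu)=\int p\ln(\nu/\nu')\,dN-\int p(\nu-\nu'),\qquad \ell=\ell_1 .$$

This is concave in $\nu$ and linear in $p$. Suppose $p\le1$. The formula $E\exp\int f\,dN=\exp\int(e^f-1)\nu'$ and the inequality $y^p\le1+p(y-1)$ give

$$Ee^{\ell_p(\nu)}\le1,\qquad Ee^{\ell(\nu)/2}=e^{-H^2(\nu,\nu')/2}. \tag{13}$$

If $\nu\ge\nu'/2$, they also give

$$Ee^{-\ell_p(\nu)}\le\exp\int\frac{(\nu-\nu')^2}{\nu}\le e^{6H^2(\nu,\nu')}. \tag{14}$$

The next proof adapts the volume argument of Blum and Kalai, together with the familiar device of averaging with the true density [13].

**Lemma 2.** *Let the model have dimension at most $d$, let $0\le p\le1$, and let $\rho^2\ge Cd$. With probability at least $1-Ce^{-c\rho^2}$, every intensity of the model satisfies*

$$\ell_p(\nu)\le C\rho^2\ \text{ if }H(\nu,\nu')\le\rho,\qquad \ell(\nu)\le-c\rho^2\ \text{ if }H(\nu,\nu')\ge\rho .$$

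*Proof.* First consider a convex set of intensities that contains $\nu'$ and has affine dimension $k\le d+1$. We may identify functions that agree almost everywhere, since in finite dimension this discards a single null set. Let $B$ be the part of the set with $H(\nu,\nu')\le\rho$. It is bounded and convex. Averages below are taken with respect to volume in its affine hull.

Let $A$ be the average of $\ell_p$ over $B'=(B+\nu')/2\subset B$. By Eq. (14) and the inequalities of Jensen and Markov, $A\ge-7\rho^2$ except with probability $e^{-\rho^2}$.

Put $t=1/100$. For $\nu\in B$, the set $B_\nu=(1-t)\nu+tB'$ lies in $B$ and fills at least a fraction $200^{-k}$ of its volume. Concavity and Jensen's inequality give

$$(1-t)\ell_p(\nu)+tA\le2k\ln200+2\ln\mathop{\rm avg}_B\big(e^{\ell_p/2}\,1_{B_\nu}\big). \tag{15}$$

By Eq. (13), the average of $e^{\ell_p/2}$ over $B$ is at most $e^{\rho^2}$ except with probability $e^{-\rho^2}$. This proves the first bound.

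Now take $p=1$ and $H(\nu,\nu')=\rho$. By convexity of $H^2$, every point of $B_\nu$ is within $2\rho\sqrt t=0.2\rho$ of $\nu$, and hence at least $0.8\rho$ from $\nu'$. The average of $e^{\ell/2}1_{\{H\ge0.8\rho\}}$ over $B$ has expectation at most $e^{-0.32\rho^2}$. It is therefore at most $e^{-0.16\rho^2}$ except with probability $e^{-0.16\rho^2}$. Equation (15) then gives

$$(1-t)\ell(\nu)\le-\rho^2/4+2k\ln200\le-\rho^2/8 .$$

Concavity and $\ell(\nu')=0$ extend this bound to $H(\nu,\nu')>\rho$.

For the general case, apply the result to the convex hull of $K^\sharp$ and $\nu'$, with radii $\rho\pm1$. Equation (3) gives $H(\nu,\nu^\sharp)\le1$ and $\ell_p(\nu)\le\ell_p(\nu^\sharp)+1$, which completes the proof. ∎

### 3.3 Slope of the profile likelihood

We now prove Theorem 1(a). The constant $c$ in the assumption $Q\le cR$ is chosen last. Introduce the linear statistic

$$S=\frac1R\int u\,(dN-\bar\nu).$$

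By Eq. (10), $H^2(\nu',\bar\nu)\lesssim Q$. Equations (5), (10) and (11) show that every model point with $|\mu|\le R$ and $H^2(\nu,\bar\nu)\lesssim Q$ has $|\mu|\lesssim\sqrt Q$. If $|\mu'|>R$, the segment from $(0,\bar\nu)$ to $(\mu',\nu')$ would contain such a point with $|\mu|=R$, which is impossible for small $c$. Thus $|\mu'|\lesssim\sqrt Q$. Equation (11), and Eq. (5) with $f=u^2$, now give

$$ES=\mu'+O(Q/R),\qquad v\equiv{\rm Var}\,S=R^{-2}\int u^2\nu'=1+O(\sqrt Q/R). \tag{16}$$

Define

$$\nu_b=\frac{\bar\nu+\nu'}2,\qquad e_\pm=(1\pm u)\frac{\bar\nu-\nu'}{\bar\nu+\nu'},\qquad a_\pm=1\pm u+e_\pm,$$

with $0/0=0$. Then $\nu_\pm=a_\pm\nu_b$, $0\le a_\pm\le4$, $|e_\pm|\le2$ and $\int e_\pm^2\nu'\lesssim Q$.

Subtract a constant from $F$ so that $F(\mu)=\max_{K_\mu}\ell$. With sufficiently large constants, chosen in the order shown, each of the following four events has probability at least $1-e^{-2Q}/4$.

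**(G1)** $|S|\lesssim\sqrt Q$ and $|\int e_\pm(dN-\nu')|\lesssim Q$. This follows from Bernstein's inequality for Poisson sums. Fix $M=C\sqrt Q$ exceeding by at least one both this bound on $|S|$ and $|\mu'|+z$. For small $c$ we have $3M\le R$.

**(G2)** $\ell_{a_\pm}(\nu_b)\ge-CQ$. This follows from Eq. (14) with $p=a_\pm/4$.

**(G3)** $F(\mu)\ge-CQ$ for $|\mu|\le M$. By concavity it is enough to treat $\mu=\pm M$. Apply Eq. (14) to

$$\tfrac12\big[\nu'+\bar\nu\,(1+(\pm2M-\mu')u/R)\big]\in K_{\pm M},$$

whose squared distance $H^2$ from $\nu'$ is $O(Q)$.

**(G4)** Every intensity of the model for which $\ell(\nu)$ is at least the lower bound in (G3) satisfies $H^2(\nu,\nu')\le CQ$, $\ell(\nu)\le CQ$ and $\ell_{a_\pm}(\nu)\le CQ$. This follows from Lemma 2 with $p=1$ and $p=a_\pm/4$, taking $\rho^2$ to be a large multiple of $Q$.

Assume that all four events occur. Let $|\mu|<M$ be a point where $F$ is differentiable, which excludes only countably many points, and let $\tilde\nu\in K_\mu$ be the conditional fit. As in Ref. [7], we compare $F$ with the likelihood along paths that start at this fit.

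The intensity $(1-t)\tilde\nu+t\nu_\pm$ belongs to $K_{\mu+t(\pm R-\mu)}$. Differentiating at $t=0$ from the right gives

$$(\pm R-\mu)F'(\mu)\ge\int\Big(\frac{\nu_\pm}{\tilde\nu}-1\Big)dN-\int(\nu_\pm-\tilde\nu).$$

Insert $\nu_\pm=a_\pm\nu_b$ and use $\nu_b/\tilde\nu\ge1-\ln(\tilde\nu/\nu_b)$. The result is

$$(\pm R-\mu)F'(\mu)\ge\int(\pm u+e_\pm)(dN-\tilde\nu)-\big[\ell_{a_\pm}(\tilde\nu)-\ell_{a_\pm}(\nu_b)\big]. \tag{17}$$

This step replaces the uncontrolled factor $1/\tilde\nu$ by a weighted log-likelihood. It is the reason why no regularity is needed in the nuisance directions.

The square bracket is at most $CQ$ by (G2)–(G4). The term containing $e_\pm$ is $O(Q)$ by (G1), (G4) and Eq. (5). By Eq. (11),

$$\int u(dN-\tilde\nu)=R(S-\mu)+O(Q).$$

Since $|\mu|\le R/3$ and $|\mu|\,|S-\mu|\lesssim Q$, the two signs in Eq. (17) yield

$$|F'(\mu)-(S-\mu)|\le\delta_1,\qquad\delta_1=CQ/R<1 . \tag{18}$$

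Concavity now implies $|\hat\mu-S|\le\delta_1$. Write $x_+=\max(x,0)$. The largest gain in $F$ to the right of $\mu$ is $\int_\mu^M(F')_+$. By Eq. (18) it lies between $\frac12(S-\mu-\delta_1)_+^2$ and $\frac12(S-\mu+\delta_1)_+^2$. The corresponding bounds hold to the left. Therefore

$$|Z_\mu-(S-\mu)|\le\delta_1\qquad(|\mu|<M), \tag{19}$$

which proves part (a).

### 3.4 Tail probabilities and the median significance

We use the following standard cumulant bound [14]. Suppose that $\xi$ has mean zero, variance one, and cumulants satisfying $|\kappa_j|\le j!/\Delta^{j-2}$ for $j\ge3$, with $\Delta\ge C$. Then

$$\Big|\ln\frac{\Pr(\xi\ge y)}{1-\Phi(y)}\Big|\le\frac{C(1+y^3)}\Delta\qquad(0\le y\le c\Delta). \tag{20}$$

For $j\ge3$, the $j$th cumulant of $S$ is $R^{-j}\int u^j\nu'$, which is at most $vR^{2-j}$ in absolute value. Equation (20) therefore applies to $\xi=(S-ES)/\sqrt v$ and to $-\xi$, with $\Delta=R\sqrt v$. The derivative of $-\ln(1-\Phi(y))$ is at least $c(1+|y|)$ for $y\ge-1$. Consequently, for $|y|\le z+1$, the probability $\Pr(\xi\ge y)$ lies between the two values $1-\Phi(y\pm Cz^2/R)$.

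On the events (G1)–(G4), Eqs. (16) and (19) place the event in Eq. (9) between the two events $\{\xi\ge y\pm CQ/R\}$. The exceptional probability is at most $e^{-2Q}\le e^{-2z^2}/R^2$. The Gaussian density is at least $ce^{-2z^2}$ on $[-z-1,z+1]$, so a further shift of order $1/R$ absorbs this probability. This proves part (b), and with it the statement about medians.

Finally, replace $N$ by the Asimov data $\nu'$. Then

$$\ell_p(\nu)=-\int p\,\nu'\psi(\nu/\nu')\le0,\qquad \ell(\nu)\le-H^2(\nu,\nu').$$

For $p\le1$ and $\nu\ge\nu'/2$ we also have $\ell_p(\nu)\ge-6H^2(\nu,\nu')$. Thus (G1)–(G4) hold deterministically. The differentiation leading to Eq. (17) is justified by monotone convergence. Equation (19), with $S$ replaced by $ES$, completes the proof of part (c). ∎

## 4 Equivalence of the Wald and Asimov approximations

Consider a sequence of compact finite-dimensional models, each with its own nominal point $(0,\nu_0)$ and with units such that $\sigma=1$. We suppress the index of the sequence. A sequence of model points $(\mu',\nu')$ is called *local* if $H(\nu',\nu_0)$ stays bounded. Equations (1) and (2) then have the following precise forms.

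**(W)** For every local sequence of true points and every bounded sequence $\mu$, the variable $\hat\mu-\mu'$ tends in distribution to a standard Gaussian, and $t_\mu-(\mu-\hat\mu)^2\to0$ in probability.

**(A)** For every local sequence and every bounded sequence $\mu$, one has $q_{\rm A}(\mu|\nu')-(\mu-\mu')^2\to0$.

Because the sequences are arbitrary, both statements are uniform on bounded sets.

**Theorem 2.** *Statements (W) and (A) are equivalent in each of the following cases.*

*(i) The models are convex and have bounded affine dimension. They may be binned or unbinned, with any expected counts.*

*(ii) The number of bins is fixed and every nominal count tends to infinity. The models may be arbitrary compact sets.*

Case (ii) allows nonlinear and non-differentiable responses, singular parametrizations and discrete nuisance parameters.

### 4.1 A lower bound common to both cases

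Assume (W). Along a local sequence, $\mu'$ must be bounded. Otherwise $\hat\mu$ would separate the laws with intensities $\nu'$ and $\nu_0$ along a subsequence, although their Hellinger affinity $e^{-H^2/2}$ is bounded below.

For two local sequences, $D(\nu'\|\nu)$ is at least the divergence between the corresponding laws of $\hat\mu$. The divergence is lower semicontinuous under weak convergence, so $2D(\nu'\|\nu)\ge(\mu-\mu')^2-o(1)$. If instead $H(\nu,\nu_0)\to\infty$, then $D(\nu'\|\nu)\to\infty$. Hence

$$q_{\rm A}(\mu|\nu')\ge(\mu-\mu')^2-o(1). \tag{21}$$

### 4.2 Convex models

Assume (A). For fixed $R$, the conditional fits $\nu_\pm$ to the nominal Asimov data are local, because $H^2\le D$. The three-scan condition therefore holds with $\eta\to0$. We may let $R\to\infty$ slowly enough that $\eta\le1$, and Theorem 1 gives (W).

Conversely, assume (W), let $d$ bound the dimensions, and fix $R\ge2$. The set $K_{R+1}$ is eventually nonempty. Mixing one of its elements with $\nu_0$ shows that $q_{\rm A}(R|\nu_0)$ is finite. Let $\nu_R$ attain this minimum. Differentiating towards any $\nu\in K_R$ gives the usual inequality for a reverse information projection [15],

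$$\int\nu_0(\nu/\nu_R-1)\le\int(\nu-\nu_R).$$

Take $\nu_0$ as the true intensity. The last inequality implies

$$\ell(\nu)-\ell(\nu_R)\le\ell(\nu_0\nu/\nu_R).$$

The intensities $\nu_0\nu/\nu_R$ form a convex set of dimension at most $d$. Lemma 2 therefore shows that $X=F(R)-\ell(\nu_R)\ge0$ has $EX\le Cd$. Since $F(0)\ge0$, statement (W) gives

$$\ell(\nu_R)\ge\tfrac12(t_0-t_R)-X=R\hat\mu-\tfrac12R^2-X+o_P(1).$$

The pair $(\hat\mu,X)$ is tight. Apply Fatou's lemma along weakly convergent subsequences, followed by Jensen's inequality. For each $\gamma\in(0,1)$ this gives

$$\liminf Ee^{\gamma\ell(\nu_R)}\ge e^{-\gamma(R^2/2+Cd)} .$$

With $\psi_\gamma(y)=y-1-(y^\gamma-1)/\gamma$, this is equivalent to

$$\limsup\int\nu_0\psi_\gamma(\nu_R/\nu_0)\le R^2/2+Cd .$$

Set $t=1-\gamma/2$. Since $1-t+ty\ge y^t$, comparison of second derivatives, starting from $y=1$, gives

$$\psi(1-t+ty)\le\frac{t^2}{1-\gamma}\,\psi_\gamma(y).$$

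Choose $\gamma=R^{-2}$ and $\nu_+=(1-t)\nu_0+t\nu_R\in K_{tR}$. Eventually $2D(\nu_0\|\nu_+)\le(tR)^2+Cd$. Construct $\nu_-$ in the same way. Both are local, so Eq. (21) supplies Eq. (8).

The three-scan condition thus holds eventually with range $tR$ and tolerance $Cd$. Since $R$ is arbitrary, Theorem 1(c) gives (A).

### 4.3 Arbitrary models with large counts

Use the coordinates $y=2(\sqrt\nu-\sqrt{\nu_0})$, with one component for each bin. Let $\Gamma_\mu$ be the image of $K_\mu$ and $Y$ the image of the observed counts. We always have $2D(\nu'\|\nu)\ge|y-y'|^2/2$, and uniformly on bounded sets

$$2D(\nu'\|\nu)=|y-y'|^2+o(1).$$

All relevant fits are therefore Euclidean projections, up to errors $o(1)$ in the squared distance. Under a local true point, $Y-y'$ tends to a standard Gaussian vector.

Assume (A). The argument is an elementary analogue of the splitting theorem for spaces that contain a line [16]. Taking $\mu=0$ in (A) shows that bounded model points have bounded strength. If $R\to\infty$ slowly enough, there are $y_\pm\in\Gamma_{\pm R}$ with

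$$|y_\pm|^2\le R^2+o(1),\qquad{\rm dist}^2(y_\pm,\Gamma_\mu)\ge(R\mp\mu)^2-o(1)\quad(|\mu|\le R).$$

In particular $|y_+-y_-|^2\ge4R^2-o(1)$. The parallelogram law gives $y_++y_-\to0$ and $|y_+|=R+o(1)$. Put $e=y_+/|y_+|$. For bounded $y\in\Gamma_\mu$, expanding $|y-y_\pm|^2$ gives $y\cdot e=\mu+o(1)$.

For bounded $\mu_1$, statement (A) supplies a point of $\Gamma_{\mu_1}$ at distance $|\mu_1-\mu|+o(1)$ from $y$. Its displacement along $e$ accounts for this whole distance, so the point is $y+(\mu_1-\mu)e+o(1)$. It follows that, for bounded $Y$, the quantity

$${\rm dist}^2(Y,\Gamma_\mu)-(Y\cdot e-\mu)^2$$

is the same for all bounded $\mu$, up to $o(1)$. The global fit is bounded, so $\hat\mu=Y\cdot e+o_P(1)$, and (W) follows.

Conversely, assume (W) and fix $\epsilon>0$. The event $|Y-y'|\le\epsilon$ has probability bounded away from zero. It therefore eventually contains a data set for which the errors in (W), at both $\mu$ and $\mu'$, are at most $\epsilon^2$. For this data set, both $t_{\mu'}$ and the squared distance to the model are at most $\epsilon^2+o(1)$. Hence $|\hat\mu-\mu'|\le2\epsilon$ and

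$${\rm dist}^2(Y,\Gamma_\mu)\le(|\mu-\mu'|+2\epsilon)^2+3\epsilon^2 .$$

Letting $\epsilon\to0$ gives the upper bound that complements Eq. (21). This completes the proof of Theorem 2. ∎

## 5 Examples

### 5.1 Regular template fit

Let $\nu=b+\sum_{j=0}^k\beta_jf_j$, where $\beta_0$ is the strength in its original units and $\beta$ ranges over a convex set. Suppose that $\nu_0>0$ and that the Fisher matrix $\int f_jf_l/\nu_0$ is finite, with inverse $V$. Put

$$\sigma^2=V_{00},\qquad w=\frac1{\sigma\nu_0}\sum_jV_{0j}f_j .$$

Then $\int w^2\nu_0=1$, and $\int w(\nu-\nu_0)=\mu$ in our scaled units.

If the model contains $\nu_\pm=\nu_0(1\pm Rw)$, Eqs. (10) and (11) hold with $\eta=0$. The proof of Theorem 1 uses the scans only through these equations, so its conclusions hold with $\eta=0$. At an interior point, with all yields proportional to a luminosity $\mathcal L$, one can take $R\propto\sqrt{\mathcal L}$. This recovers the usual error $\mathcal L^{-1/2}$ up to a logarithm.

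### 5.2 Shape analysis with a nonparametric background

Consider an unbinned search on $0\le x\le1$, and let $n$ set the scale of the event yield. In place of a chosen background function, allow every mixture of falling exponentials

$$b(x)=\int_{[0,n]}e^{-\tau x}\,G(d\tau),\qquad G\ge0,\qquad\int b\le n^2 .$$

The signal shape $s$ is a probability density supported on an interval of length $\omega$ inside $[\frac12,1]$, with $s\le\Lambda/\omega$. The model consists of all $\nu=b+\mu\sigma s\ge0$ with $|\mu\sigma|\le n$. The fits exist by weak compactness of the set of mixing measures.

The nominal background $b_0$ is any member of the class with $n/\Lambda\le b_0\le\Lambda n$. We take $\sigma^{-2}=\int s^2/b_0$, which is the value for a perfectly known background. In this subsection constants may depend on the fixed number $\Lambda$.

**Corollary.** *Suppose that $n\to\infty$, $\omega(\ln n)^8\to0$ and $n\omega/(\ln n)^8\to\infty$. For bounded $z$ and $H(\nu',b_0)$, the conclusions of Theorem 1 hold with $\delta\to0$, uniformly in $b_0$ and $s$.*

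*Proof.* On an interval $[a,2a]$, expand $e^{-\tau x}$ in powers of $(2a-x)/(2a)\le\frac12$. The coefficients are Poisson probabilities, so truncation at degree $J$ leaves an error in $[0,2^{-J}]$. On a final interval $[0,a]$ with $a\le1/n$, expansion about $a$ leaves an error of at most $\sum_{j>J}1/j!\le2^{-J}$ for $J\ge2$.

The mass of $G$ is at most $2n^3$. With $J=O(\ln n)$, every $b$ therefore exceeds a piecewise polynomial on $O(\ln n)$ dyadic intervals by an amount between zero and one. Adding one to that piecewise polynomial verifies Eq. (3), with $d\lesssim(\ln n)^2$.

Here $\sigma^2$ is of order $n\omega$. The function $w=\sigma s/b_0$ satisfies

$$0\le w\lesssim1/\sigma,\qquad \int w^2b_0=1,\qquad\int w\lesssim\sigma/n .$$

For $R\le c\sigma$, put $\nu_\pm=b_0(1\pm Rw)$. Both $2D(b_0\|\nu_\pm)$ and $2D(\nu_\pm\|b_0)$ equal $R^2+O(R^3/\sigma)$.

To verify Eq. (8) it is enough to consider $\nu\in K_\mu$ with $2D(\nu_\pm\|\nu)\le3R^2$. By Eq. (5), the integral of $|b-b_0|$ outside the signal interval is then $O(R\sqrt n)$. On $[\frac12,1]$, the function $b-b_0$ is within one of a polynomial $\pi$ of degree $J$. Markov's inequality for polynomials gives, on that interval,

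$$\sup|\pi|\lesssim J^2\int|\pi|\lesssim J^2\big(R\sqrt n+\omega\sup|\pi|\big).$$

Since $J^2\omega\to0$, we have $\sup|\pi|\lesssim J^2R\sqrt n$. Hence

$$\int w(\nu-b_0)=\mu+O(RJ^2\sqrt\omega).$$

Dropping the nonnegative first integral in Eq. (12) now proves the three-scan condition with

$$\eta\lesssim R^3/\sqrt{n\omega}+R^2J^2\sqrt\omega .$$

If $R/(\ln n)^2$ tends to infinity sufficiently slowly, then $Q/R\to0$. ∎

The corollary includes a single exponential background, which lies on the boundary of the model in infinitely many directions. It also includes mixing measures with a density bounded below on an interval. For these the nuisance scores are dense in $L^2$, by uniqueness of the Laplace transform, so the efficient Fisher information for $\mu$ is zero. The Fisher method then gives $\sigma=\infty$, while by Theorem 1(c) the Asimov method gives the asymptotically correct value. This is a strong instance of the advantage conjectured in Ref. [1].

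### 5.3 Limits of the criterion

In the first two examples the bin means are $B+\sqrt B\,y_i$, with $y$ in a compact convex set. We let $B\to\infty$ first, so that $2D$ tends uniformly to the squared Euclidean distance.

**The range must grow with the dimension.** Take $y=(y_0,y_\perp)\in\mathbb R\times\mathbb R^k$, with

$$\mu=y_0\in[-R,R],\qquad|y_\perp|\le\tfrac12\sqrt k\,(1+\mu/R).$$

Every Asimov data set with $y_\perp=0$ has an exactly parabolic limiting scan, so $\eta\to0$. When the true point is $y=0$, the limit of $-2F(\mu)$ is, up to a constant,

$$(\mu-\xi_0)^2+\Big(|\xi_\perp|-\tfrac12\sqrt k\,(1+\mu/R)\Big)_+^2 ,$$

where $\xi$ is a standard Gaussian vector. Now let $k\to\infty$ with $a=k/(4R)$ fixed. Since $|\xi_\perp|=\sqrt k+O_P(1)$, the second term equals a constant minus $2a\mu$, up to $o_P(1)$ for bounded $\mu$. By convexity, $Z_0$ tends to a Gaussian with mean $a$ and unit variance.

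The order $d/R$ in Theorem 1 is therefore optimal. With $R=k/20$, for example, half of the background-only experiments give a nominal $5\sigma$ discovery in this limit.

**The nominal scan alone is insufficient.** Take $y_1,y_2\in[0,R]$ and $\mu=y_1-y_2$. The limiting scan at $y=0$ is exactly $\mu^2$ on $[-R,R]$. With probability $1/4$, however, both counts fluctuate downward and $t_0=0$. The additional scans detect this failure, since $q_{\rm A}(0|\nu_+)\to R^2/2$.

**The equivalence does not extend to all Poisson models.** Let $\nu_\mu$ be $\epsilon$ times a Gaussian density of unit width centred at $\mu/\sqrt\epsilon$. Then $q_{\rm A}(\mu|\nu_{\mu'})=(\mu-\mu')^2$ for all $\mu$ and $\mu'$. Yet with probability $e^{-\epsilon}$ there are no events, and $t_\mu$ vanishes identically. This model is not convex and does not have large counts.

## 6 Conclusions

For convex Poisson models, three Asimov scans that remain nearly parabolic over a sufficiently wide range control the sampling distribution of the profile likelihood ratio, including its tails and its median. The scans replace the usual assumptions about the information matrix, interior parameter values and the number of events constraining each nuisance parameter. For the two classes of models in Theorem 2, parabolic Asimov scans are both necessary and sufficient for the Wald approximation.

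Theorem 1 does not yet give a numerical guarantee at moderate counts, because its constants have not been evaluated. It also requires a scan range that is large compared with the dimension of the model. Section 5.3 shows that any general guarantee based on these three scans must have this requirement.
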